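\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Convergence of the Sparse Smoothing Newton Method on Degenerate Optimal Transport Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou, Liang and Toh proposed a squared smoothing Newton method, based on the Huber function, for discrete optimal transport (OT). They proved that its iterates converge with order $1+\tau$ if there is an accumulation point at which all generalized Jacobians are nonsingular. We analyze the same algorithm, unchanged, without this assumption. On every solvable linear program, from every starting point and for all admissible parameters, the iterates have finite total length and converge to a primal-dual solution. Accuracy $\varepsilon$ is reached in $O(\log^{q+1}(1/\varepsilon))$ iterations, where $q$ counts the coordinates at which the limit is not strictly complementary. The order is $1+\tau$ under either of two conditions that require neither nonsingularity nor strict complementarity. Some condition is needed: we construct an $18\times18$ assignment problem on which the convergence is only linear from an open set of starting points.
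\end{abstract}

\section{Introduction}\label{sec:intro}
Given a cost matrix $C\in\R^{m\times n}_+$ and probability vectors $a\in\R^m_+$ and $b\in\R^n_+$, the discrete optimal transport (OT) problem is
\begin{equation}\label{eq:OT}
\min_{X\in\R^{m\times n}}\ \ip{C}{X}\quad\mathrm{s.t.}\quad Xe=a,\ X^Te=b,\ X\ge0,
\end{equation}
where $e$ is a vector of ones. With $x=\mathrm{vec}(X)$, $c=\mathrm{vec}(C)$ and $d=(a;b)$, it is a linear program (LP) $\min\{\ip{c}{x}:Ax=d,\ x\ge0\}$ with KKT conditions
\begin{equation}\label{eq:KKT}
Ax=d,\quad x\ge0,\quad c-A^Ty\ge0,\quad \ip{x}{c-A^Ty}=0.
\end{equation}
We allow any $A\in\R^{M\times N}$, $c$ and $d$. Our only standing assumption is that the solution set $\cS$ of \eqref{eq:KKT} is nonempty, which is always true for \eqref{eq:OT}.

Hou, Liang and Toh \cite{HLT} solve \eqref{eq:KKT} by a squared smoothing Newton (SqSN) method whose linear systems inherit the sparsity of the optimal plan. They prove that accumulation points, if there are any, solve \eqref{eq:KKT} \cite[Theorem 1]{HLT}. If all generalized Jacobians at an accumulation point are nonsingular, the sequence converges with order $1+\tau$, where $\tau\in(0,1]$ is a parameter \cite[Theorem 2]{HLT}. They ask in their conclusions whether a weaker condition suffices.

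The nonsingularity assumption makes the solution isolated, so it forces the convex set $\cS$ to be a single point. For \eqref{eq:OT} it never holds unless a redundant constraint is deleted, because $A^T(e;-e)=0$. Even after the deletion, it fails for every assignment problem, that is, for $m=n\ge2$ and $a=b=e/n$. Indeed, a unique primal-dual solution would be strictly complementary \cite{GT56} and would have only $n<2n-1$ positive entries, which leaves $y$ free to move. For such problems \cite{HLT} gives neither convergence of the iterates nor a rate.

The SqSN method belongs to the family introduced by Qi, Sun and Zhou \cite{QSZ}. For a related regularized method on monotone Lipschitz complementarity problems, Sun \cite{Sun} proved that solvability implies boundedness of the iterates. The closest result to ours is that of Huang, Qi and Sun \cite{HQS}. Their variant, based on the Chen--Harker--Kanzow--Smale (CHKS) function, converges quadratically on monotone linear complementarity problems if an accumulation point is strictly complementary. For semidefinite programs, the Huber version converges superlinearly under primal and dual nondegeneracy \cite{LST}.

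Other work handles degeneracy through the design of the algorithm. Examples are tracking a regularized path \cite{ZL}, proximal outer iterations \cite{DYF,LiST}, and moving the dual iterate to a vertex before each Newton step \cite{HILW,DFL}. Dai, Diao, Liu and Zhang \cite{DDLZ} recently obtained a polynomial iteration bound, under Slater conditions, for a path-following method based on the CHKS function, whose Newton systems do not have the sparsity just mentioned. None of these results applies to the algorithm of \cite{HLT}.

What does that algorithm do when nonsingularity and strict complementarity both fail? We prove the following.
\begin{enumerate}
\item The iterates always have finite total length and converge to a point of $\cS$ (Theorem \ref{thm:global}).
\item The residual and the distance to $\cS$ are always $O(\exp(-\gamma k^{1/(q+1)}))$ for some $\gamma>0$, where $q$ is the number of coordinates at which the limit is not strictly complementary (Theorem \ref{thm:rate}).
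\item The conclusion of \cite[Theorem 2]{HLT} holds if each coordinate settles in one piece of the Huber function, or if the limiting Jacobians are singular only along $\cS$ (Theorem \ref{thm:super}).
\item Without any condition, that conclusion is false, even for assignment problems (Theorem \ref{thm:example}).
\end{enumerate}
To our knowledge, the first two statements were not known under solvability alone for any method of Qi--Sun--Zhou type. The constants in the second depend on the instance and the starting point, so it is not a polynomial complexity bound. The main observation is that, after an affine change of variables and up to a summable error, an SqSN step applies a convex combination of finitely many fixed orthogonal projections.

Section \ref{sec:prelim} collects known tools. Section \ref{sec:sqsn} recalls the method and gives the convergence results, and section \ref{sec:wb} applies them to Wasserstein barycenters. Section \ref{sec:examples} contains two examples, and section \ref{sec:concl} concludes. Theorems \ref{thm:rate} and \ref{thm:super} are proved in Appendix \ref{app}.

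\section{Preliminary}\label{sec:prelim}
Norms are Euclidean unless indicated. We write $\circ$ for the entrywise product, $v^2=v\circ v$, and $w_\pm=\max\{\pm w,0\}$. The notation $f\lesssim g$ means $f=O(g)$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Outside section \ref{sec:examples}, implied constants may depend on the data, the parameters and the starting point, but not on the iteration. All projectors are orthogonal.

\begin{fact}[Hoffman \cite{Hof}; Farkas' lemma]\label{fact}
If a finite system of linear equations and weak inequalities is consistent, the distance from any point to its solution set is at most a constant times the largest violation at that point. If it is inconsistent, the largest violation is bounded away from zero.
\end{fact}

\subsection{Weighted least squares}
Let $\mathcal L$ be a finite indexed family of vectors in a Euclidean space. For $I\subseteq\mathcal L$, let $P_I$ be the projector onto $I^\perp$. The next lemma is a form of the convex hull property of weighted least squares, due to Dikin (see \cite{VL}) and Ben-Tal and Teboulle \cite{BT}.

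\begin{lemma}\label{lem:ls}
Let $I_0\subseteq I_1\subseteq\mathcal L$. Suppose that
\[
z-g+\sum_{\ell\in I_1}\lambda_\ell\,\ell=0,\qquad
\lambda_\ell(\ip{\ell}{z}-t_\ell)\ge0\ \ (\ell\in I_1),\qquad
\ip{\ell}{z}=t_\ell\ \ (\ell\in I_0).
\]
Then $z=Qg+O(\norm t)$ for some $Q\in\mathrm{conv}\{P_I:I_0\subseteq I\subseteq I_1\}$, with a constant depending only on $\mathcal L$.
\end{lemma}
\begin{proof}
Enlarge $I_0$ to contain every $\ell\in I_1$ with $\ip{\ell}{z}=t_\ell$. For the others, $\lambda_\ell=\omega_\ell(\ip{\ell}{z}-t_\ell)$ with $\omega_\ell\ge0$. Thus $z$ minimizes
\[
\tfrac12\norm{z'-g}^2+\tfrac12\sum_{\ell\in I_1\setminus I_0}\omega_\ell(\ip{\ell}{z'}-t_\ell)^2
\]
over $z'\in\mathcal M_{I_0}$, where $\mathcal M_I=\{z':\ip{\ell}{z'}=t_\ell,\ \ell\in I\}$. Fix $\ell\in I_1\setminus I_0$, and let $z(\lambda)$ be the minimizer when its term is replaced by $\lambda\ip{\ell}{z'}$. The map $z(\cdot)$ is affine and $z=z(\lambda_\ell)$. Either this map is constant, or $\ip{\ell}{z(\lambda)}-t_\ell$ is strictly decreasing with a root $\lambda^*$. In the latter case the sign condition places $\lambda_\ell$ between $0$ and $\lambda^*$. Now $z(0)$ solves the problem with the term deleted, and $z(\lambda^*)$ solves it with the term turned into a constraint. By induction, $z$ is a convex combination of the projections of $g$ onto nonempty sets $\mathcal M_I$ with $I_0\subseteq I\subseteq I_1$. Each of these equals $P_Ig+O(\norm t)$.
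\end{proof}

\subsection{Products of projections}
Trajectories of products of finitely many projectors have bounded length; see G\"unt\"urk and Thao \cite{GT}. As in the work of Vladimirov, Elsner and Beyn \cite{VEB}, we use the maximal length as a Lyapunov function. We include a proof for completeness.

\begin{lemma}\label{lem:bv}
For every finite family $\mathcal P$ of projectors on a Euclidean space, there is a seminorm $\cN$ such that $\cN(z-Pz)\le\cN(z)-\norm{Pz}$ for all $z$ and all $P\in\mathcal P$.
\end{lemma}
\begin{proof}
Consider finite trajectories $z_0,\dots,z_l$ with $z_{k+1}=z_k-P_kz_k$ and $P_k\in\mathcal P$. We show by induction on $|\mathcal P|$ that their length is $O((\norm{z_0}^2-\norm{z_l}^2)^{1/2})$. The empty family is trivial. We may work in the orthogonal complement of $\bigcap_P\ker P$, where $\max_P\norm{Pz}\gtrsim\norm z$.

Cut the trajectory into blocks, ending a block as soon as it has used every projector. All steps of a block but the last use a proper subfamily. So the bound holds for each block, including a final incomplete one, by induction and Pythagoras' theorem. A complete block starting at $z$ visits every $\ker P$. Its length is therefore $\gtrsim\norm z$, and it reduces the norm by a fixed factor. Hence the total length is $O(\norm{z_0})$. If there is a complete block, then $\norm{z_0}^2\lesssim\norm{z_0}^2-\norm{z_l}^2$, which finishes the induction.

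Let $\cN(z)$ be the supremum of the lengths of trajectories starting at $z$. It is a finite-valued supremum of seminorms. Prescribing the first step gives $\cN(z)\ge\norm{Pz}+\cN(z-Pz)$.
\end{proof}

\section{The Squared Smoothing Newton Method}\label{sec:sqsn}
\subsection{The Huber smoothing function}
For $\epsilon\ge0$, the Huber function of \cite{HLT} can be written as
\[
h(\epsilon,w)=\max_{0\le t\le1}\ \big(tw-\tfrac\epsilon2t^2\big).
\]
For $\epsilon>0$ the maximizer is $v=\partial h/\partial w=\min\{1,w_+/\epsilon\}$. The three \emph{pieces} of $h$ correspond to $v=0$, $0<v<1$ and $v=1$, with breakpoints $w=0$ and $w=\epsilon$. The linearization of $h$ at $(\epsilon,w)$ is $(\epsilon',w')\mapsto vw'-\epsilon'v^2/2$.

\begin{lemma}\label{lem:huber}
Let $\epsilon,\eta>0$, $\alpha\in[0,1]$ and $(\epsilon_\alpha,w_\alpha)=(1-\alpha)(\epsilon,w)+\alpha(\eta,\hat w)$. Put $\nu=|\hat w|+\eta$. The linearization error $\psi(\alpha)=h(\epsilon_\alpha,w_\alpha)-vw_\alpha+\epsilon_\alpha v^2/2$ satisfies
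\[
0\le\psi(\alpha)\le\alpha\max_{0\le t\le1}(t-v)(\hat w-\eta v)\le\alpha\nu,
\qquad \psi(\alpha)\le\frac{\alpha^2\nu^2}{2\epsilon_\alpha}.
\]
\end{lemma}
\begin{proof}
We have $\psi(\alpha)=\max_{0\le t\le1}[(t-v)(w_\alpha-\epsilon_\alpha v)-\epsilon_\alpha(t-v)^2/2]$. Optimality of $v$ gives $(t-v)(w-\epsilon v)\le0$. So the bracket is at most $\alpha(t-v)(\hat w-\eta v)-\epsilon_\alpha(t-v)^2/2$, and the bounds follow.
\end{proof}

\subsection{The algorithm}
Fix $\sigma,\kappa_p,\kappa_c>0$. With each pair $(x,y)$ we associate
\begin{equation}\label{eq:coords}
s=\sigma(c-A^Ty),\qquad w=x-s,\qquad
u=\Big(x+\frac{e}{2\kappa_c}\,;\ y-\frac{\kappa_c}{\kappa_p}Ax\Big).
\end{equation}
Bars, hats and superscripts on $(x,y)$ carry over to $s$, $w$ and $u$. The invertible change of variables $(x,y)\mapsto u$ is used only in the analysis. Let $\Phi(\epsilon,\cdot)$ apply $h(\epsilon,\cdot)$ entrywise, and set
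\[
\hE(\epsilon,x,y)=\big(\epsilon\,;\ Ax+\kappa_p\epsilon y-d\,;\ (1+\kappa_c\epsilon)x-\Phi(\epsilon,w)\big).
\]

\begin{algorithm}[H]
\caption{The SqSN method of Hou, Liang and Toh \cite[Algorithm 1]{HLT}}\label{alg}
\begin{algorithmic}[1]
\Require $(x^0,y^0)$, $\epsilon_0>0$, $r\in(0,1)$ with $\delta=r\epsilon_0<1$, $\tau\in(0,1]$, $\rho\in(0,1)$, $\mu\in(0,1/2)$.
\For{$k\ge0$}
\State Set $R_k=\norm{\hE(\epsilon_k,x^k,y^k)}$ and $\eta_k=\delta\min\{1,R_k^{1+\tau}\}$.
\State Solve $\hE(\epsilon_k,x^k,y^k)+\hE'(\epsilon_k,x^k,y^k)\Delta^k=(\eta_k;0;0)$.
\State Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
\[\norm{\hE((\epsilon_k,x^k,y^k)+\alpha\Delta^k)}^2\le[1-2\mu(1-\delta)\alpha]R_k^2.\]
\State Set $(\epsilon_{k+1},x^{k+1},y^{k+1})=(\epsilon_k,x^k,y^k)+\alpha_k\Delta^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

We use \cite[Lemmas 1--3]{HLT}, whose proofs hold for any $A$: the matrix $\hE'$ is nonsingular when $\epsilon>0$, the line search terminates, and $0<\eta_k\le\epsilon_k$ for all $k$. Also $\epsilon_k\le R_k$ and $\eta_k\le\delta R_k$. With $\mu'=\mu(1-\delta)$, the line search gives
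\begin{equation}\label{eq:armijo}
R_{k+1}\le(1-\mu'\alpha_k)R_k,\qquad\text{hence}\qquad\sum_{j\ge k}\alpha_jR_j\le R_k/\mu'.
\end{equation}
Conversely, a trial step $\alpha$ is accepted if its residual norm is at most $(1-2\mu'\alpha)R_k$.

We often omit the index $k$. Put $\theta=\eta/\epsilon\in(0,1]$ and $v_i=\min\{1,(w_i)_+/\epsilon\}$. Let $(\eta,\hat x,\hat y)=(\epsilon,x,y)+\Delta$ be the full Newton point, and let
\[
\varpi_x=\kappa_c\epsilon(\hat x-(1-\theta)x),\qquad
\varpi_y=\kappa_p\epsilon(\hat y-(1-\theta)y),\qquad
\varrho=\eta(1+\norm u)+\epsilon\norm{\Delta u}.
\]
Then $\varpi_x,\varpi_y=O(\varrho)$, and the Newton equation, together with $\hat s=\hat x-\hat w$, reads
\begin{equation}\label{eq:newton}
A\hat x-d=-\varpi_y,\qquad
\hat x=v\circ\hat w-\varpi_x-\tfrac\eta2v^2,\qquad
\hat s=-(e-v)\circ\hat w-\varpi_x-\tfrac\eta2v^2.
\end{equation}
Define $\psi_i(\alpha)$ and $\nu_i=|\hat w_i|+\eta$ coordinatewise as in Lemma \ref{lem:huber}. The residual at a trial step is exactly
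\begin{equation}\label{eq:expand}
\hE((\epsilon,x,y)+\alpha\Delta)=(1-\alpha)\hE(\epsilon,x,y)
+\big(\alpha\eta\,;\ \kappa_p\alpha^2\Delta\epsilon\,\Delta y\,;\ \kappa_c\alpha^2\Delta\epsilon\,\Delta x-\psi(\alpha)\big),
\end{equation}
where $|\Delta\epsilon|\le\epsilon$.

\subsection{Convergence properties of Algorithm \ref{alg}}
We begin by showing that each late iterate is close to a solution compatible with its own vector $v$. Define
\[
\cS(v)=\{(x,y):Ax=d,\ x\ge0,\ s\ge0,\ x_i=0\text{ if }v_i<1,\ s_i=0\text{ if }v_i>0\}\subseteq\cS.
\]

\begin{lemma}\label{lem:face}
We have $R_k\to0$, $\epsilon_k\norm{u^k}=O(R_k)$, and
\begin{equation}\label{eq:near}
Ax^k-d=O(R_k),\qquad x^k=w^k_++O(R_k),\qquad s^k=w^k_-+O(R_k).
\end{equation}
For large $k$, the set $\cS(v^k)$ is nonempty and $\dist((x^k,y^k),\cS(v^k))=O(R_k)$.
\end{lemma}
\begin{proof}
Fix $(x^*,y^*)\in\cS$, and put $\xi=x-x^*$ and $\upsilon=y-y^*$. Since $\norm{\Phi(\epsilon,w)-w_+}_\infty\le\epsilon/2$, there is $p=O(R)$ such that
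\[
w_+-x^*=(1+\kappa_c\epsilon)\xi+p,\qquad w_--s^*=\kappa_c\epsilon\xi-\sigma A^T\upsilon+p.
\]
The inner product of the left sides is nonpositive. Using $A\xi=-\kappa_p\epsilon\upsilon+O(R)$, we obtain
\[
\epsilon(\kappa_c\norm\xi^2+\sigma\kappa_p\norm\upsilon^2)\lesssim R(\norm\xi+\norm\upsilon).
\]
This proves $\epsilon\norm u=O(R)$ and then \eqref{eq:near}.

Suppose that the decreasing sequence $R_k$ has a positive limit. Then $\epsilon_k\ge\eta_k$ is bounded away from zero, so $u^k$ and $\Delta^k$ are bounded. By \eqref{eq:expand} and Lemma \ref{lem:huber}, the trial residual norm is at most $(1-(1-\delta)\alpha)R_k+O(\alpha^2)$. As $2\mu'<1-\delta$, the steps $\alpha_k$ are bounded away from zero, contradicting \eqref{eq:armijo}.

By \eqref{eq:near}, the iterate violates the constraints of $\cS(v^k)$ by $O(R_k)$. Only finitely many such systems exist, so Fact \ref{fact} gives the last assertion.
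\end{proof}

We next identify the Newton step as a least squares step. Let $\mathbf e_i$ be the $i$th unit vector. Let $\mathcal L$ consist of the \emph{rows} $(A^T\mathbf e_j;0)$ and the vectors $\ell_i^x=(\mathbf e_i;0)$ and $\ell_i^s=(0;A\mathbf e_i)$. If $(x^*,y^*)\in\cS$, their inner products with $u-u^*$ are, respectively,
\begin{equation}\label{eq:func}
(Ax-d)_j,\qquad x_i-x_i^*,\qquad-\frac{s_i-s_i^*}{\sigma}-\frac{\kappa_c}{\kappa_p}\big(A^T(Ax-d)\big)_i.
\end{equation}
Let $T(v)\subseteq\mathcal L$ consist of the rows, the $\ell_i^x$ with $v_i<1$, and the $\ell^s_i$ with $v_i>0$. Let $\cN$ be the seminorm of Lemma \ref{lem:bv} for the family of all projectors $P_I$ and $P_I-P_{I'}$ with $I\subseteq I'\subseteq\mathcal L$.

\begin{lemma}\label{lem:step}
If $(x^*,y^*)\in\cS(v)$, there are numbers $\lambda_\ell$ and $t_\ell=O(\varrho)$, $\ell\in T(v)$, such that
\[
\hat u-(1-\theta)u+\sum_{\ell\in T(v)}\lambda_\ell\,\ell=0,\qquad
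\lambda_\ell\big(\ip{\ell}{\hat u-u^*}-t_\ell\big)\ge0.
\]
The implied constant does not depend on $(x^*,y^*)$.
\end{lemma}
\begin{proof}
Put $p=\hat w-\frac\eta2(e+v)$ and $p'=\hat w-\frac\eta2v$. The two blocks of $\hat u-(1-\theta)u$ are $(\varpi_x+\frac\eta2e)/(\kappa_c\epsilon)$ and $(\varpi_y-A\varpi_x)/(\kappa_p\epsilon)$. From \eqref{eq:newton},
\begin{align*}
\varpi_x+\tfrac\eta2e-\sigma A^T(\hat y-y^*)+[s^*+(e-v)\circ p]&=0,\\
\varpi_y-A\varpi_x+A[v\circ p'-x^*]&=0.
\end{align*}
These identities define the multipliers. That of $\ell_i^x$ is a positive multiple of $s_i^*+(1-v_i)p_i$, which vanishes if $v_i=1$. That of $\ell_i^s$ is a positive multiple of $v_ip_i'-x_i^*$, which vanishes if $v_i=0$.

By \eqref{eq:newton} and \eqref{eq:func}, for $\ell\in T(v)$ we can choose $t_\ell=O(\varrho)$ so that $\ip{\ell}{\hat u-u^*}-t_\ell$ equals $0$ for a row, $v_ip_i$ for $\ell_i^x$, and $(1-v_i)p_i'/\sigma$ for $\ell_i^s$. The sign conditions follow from $v_is_i^*=(1-v_i)x_i^*=0$.
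\end{proof}

\begin{theorem}\label{thm:global}
Suppose that $\cS\ne\emptyset$. For every starting point and all admissible parameters, the iterates of Algorithm \ref{alg} satisfy
\[
\sum_{k\ge0}\norm{(x^{k+1},y^{k+1})-(x^k,y^k)}<\infty,
\]
and $(\epsilon_k,x^k,y^k)$ converges to a point $(0,\bar x,\bar y)$ with $(\bar x,\bar y)\in\cS$.
\end{theorem}
\begin{proof}
For large $k$, let $(x^*,y^*)$ be the point of $\cS(v)$ nearest to the iterate. Lemmas \ref{lem:step} and \ref{lem:ls} give $\hat u-u^*=Q((1-\theta)u-u^*)+O(\varrho)$, where $Q$ is a convex combination of the $P_I$. By Lemma \ref{lem:face},
\[
\Delta u=-\theta Qu+O(R+\epsilon\norm{\Delta u}).
\]
Since $\epsilon\to0$, this yields $\norm{\Delta u}\le2\theta\norm u+O(R)$, and hence $\epsilon\norm{\Delta u}=O(R)$. Therefore
\begin{equation}\label{eq:drift}
\Delta u=-\theta Qu+O(R).
\end{equation}
Lemma \ref{lem:bv} and convexity imply $\cN(u-tQu)\le\cN(u)-t\norm{Qu}$ for $t\in[0,1]$. Taking $t=\alpha_k\theta_k$ gives
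\[
\cN(u^{k+1})\le\cN(u^k)-\norm{u^{k+1}-u^k}+O(\alpha_kR_k).
\]
The errors are summable by \eqref{eq:armijo}, so the sequence has finite length. Its limit lies in $\cS$ by Lemma \ref{lem:face}.
\end{proof}

Theorem \ref{thm:global} also gives a sparsity guarantee for OT. For large $k$, the edge set $\{i:v_i^k>0\}$ of the bipartite graph that defines the normal equations in \cite{HLT} lies in $\{i:\bar s_i=0\}$. A cycle in the latter set has zero alternating sum of costs. So for all $C$ outside finitely many hyperplanes, and for all marginals, this graph is eventually a forest.

We turn to rates. From now on,
\[
z=u-\bar u,\qquad\hat z=\hat u-\bar u,\qquad D=\{i:\bar x_i=\bar s_i=0\},\qquad q=|D|.
\]
For large $k$, we have $v_i=1$ if $\bar x_i>0$ and $v_i=0$ if $\bar s_i>0$. Also $\theta\ge\delta R^\tau\ge\delta R$. Together with \eqref{eq:drift}, this gives
\begin{equation}\label{eq:local}
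(\bar x,\bar y)\in\cS(v),\qquad R\lesssim\theta,\qquad\norm{\Delta u}\lesssim\theta,\qquad\varrho\lesssim\eta.
\end{equation}
The next lemma locates the coordinates that can make the line search backtrack.

\begin{lemma}\label{lem:block}
The following hold for large $k$.
\begin{enumerate}
\item[(a)] For every $i$, $\min\{v_i,1-v_i\}\,\nu_i\lesssim\eta$.
\item[(b)] If $\alpha_k<1$ and $\alpha'=\alpha_k/\rho$, some $j\in D$ satisfies $\psi_j(\alpha')\gtrsim\alpha'R$, and hence $\nu_j\gtrsim R$. We call such a $j$ \emph{blocking}.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $p=v\circ(\hat w-\bar w)$ and $p'=-(e-v)\circ(\hat w-\bar w)$. By \eqref{eq:newton} and \eqref{eq:local}, $p=\hat x-\bar x+O(\eta)$ and $p'=\hat s-\bar s+O(\eta)$. So $p$ and $p'$ are within $O(\eta)$ of $\ker A$ and $\mathrm{range}\,A^T$, respectively.

By Fact \ref{fact}, there is $g\in\ker A$ with $g-p=O(\eta)$, such that $g_i\ge0$ whenever $p_i\ge0$ and $g_i\le0$ whenever $p_i\le0$. The constant is uniform because there are finitely many sign patterns. Choose $g'\in\mathrm{range}\,A^T$ for $p'$ in the same way. Since $p_ip_i'\le0$, we have $g_ig_i'\le0$. These products sum to zero, so they all vanish. Thus $\min\{|p_i|,|p_i'|\}=O(\eta)$. Finally, $\bar w_i=0$ whenever $0<v_i<1$.

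(b) The step $\alpha'$ was rejected, so \eqref{eq:expand} and \eqref{eq:local} give
\[
\norm{\psi(\alpha')}\ge(1-2\mu')\alpha'R-O(\alpha'\eta)\gtrsim\alpha'R.
\]
By Theorem \ref{thm:global}, $\alpha'\Delta u\to0$. Hence for $i\notin D$ the iterate and the trial point lie in the same linear piece of $h$, and $\psi_i(\alpha')=0$.
\end{proof}

\begin{theorem}\label{thm:rate}
Under the sole assumption $\cS\ne\emptyset$, Algorithm \ref{alg} reaches $R_k\le\varepsilon$ within $O(\log^{q+1}(1/\varepsilon))$ iterations as $\varepsilon\downarrow0$. Consequently, for some $\gamma>0$,
\[
R_k+\dist((x^k,y^k),\cS)=O\big(\exp(-\gamma k^{1/(q+1)})\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app}.\end{proof}

To state the conditions for superlinear convergence, let
\[
\mathcal Z=\{(\xi;\upsilon):A\xi=0,\ \xi_i=0\text{ if }\bar x_i=0,\ (A^T\upsilon)_i=0\text{ if }\bar s_i=0\}.
\]
These are the directions in which one can move both ways from $(\bar x,\bar y)$ inside $\cS$. The limits of the Jacobians with respect to $(x,y)$ have the form
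\[
H(v)=\begin{pmatrix}A&0\\ \Diag(e-v)&-\sigma\,\Diag(v)A^T\end{pmatrix}.
\]

\begin{theorem}\label{thm:super}
Suppose that $\cS\neq\emptyset$ and that one of the following holds.
\begin{enumerate}
\item[(A)] For each $i$, the sequence $v_i^k$ is eventually equal to $0$, eventually equal to $1$, or eventually bounded away from both.
\item[(B)] Every accumulation point $\bar v$ of $\{v^k\}$ satisfies $\ker H(\bar v)\subseteq\mathcal Z$.
\end{enumerate}
Then $\alpha_k=1$ and $R_{k+1}\asymp R_k^{1+\tau}$ for all large $k$, and
\[
\norm{(\epsilon_{k+1},x^{k+1}-\bar x,y^{k+1}-\bar y)}\asymp\norm{(\epsilon_k,x^k-\bar x,y^k-\bar y)}^{1+\tau}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app}.\end{proof}

The hypothesis of \cite[Theorem 2]{HLT} makes every $H(\bar v)$ nonsingular, so it implies (B). Strict complementarity of the limit, the hypothesis used in \cite{HQS}, implies both (A) and (B). Condition (A) involves no rank assumption at all. In section \ref{sec:fast}, (A) and (B) hold while both earlier hypotheses fail.

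\section{Extension to the Wasserstein Barycenter Problem}\label{sec:wb}
Given probability vectors $a^{(1)},\dots,a^{(p)}$ and cost matrices $C^{(t)}$, the Wasserstein barycenter problem with fixed supports is
\[
\min_{b\ge0,\ X^{(t)}\ge0}\ \sum_{t=1}^p\ip{C^{(t)}}{X^{(t)}}\quad\mathrm{s.t.}\quad X^{(t)}e=b,\ (X^{(t)})^Te=a^{(t)},\quad t=1,\dots,p.
\]
This is the LP to which \cite[Section 4]{HLT} applies Algorithm \ref{alg}. For each $t$, summing the two groups of constraints and subtracting gives the same equation $e^Tb=1$. The rows are thus dependent when $p\ge2$, and the nonsingularity assumption fails for this formulation. The feasible set is nonempty and compact, so $\cS\ne\emptyset$. Theorems \ref{thm:global} and \ref{thm:rate} therefore hold for every instance, and Theorem \ref{thm:super} applies without removing any constraint.

\section{Examples}\label{sec:examples}
\subsection{Construction of the instances}
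In this section all parameters except $\epsilon_0$ are fixed, and $L=\epsilon_0^{-1/2}$ is large. Implied constants are independent of $L$ and $k$, and $o(1)$ refers to $L\to\infty$, uniformly in $k$.

Take a loopless directed graph on $n$ nodes, with a sign $\chi_i=\pm1$ at each node. Let $Z_{ij}=0$ if $i=j$ or $i\to j$ is an arc, and $Z_{ij}=1$ otherwise. Define an assignment problem by
\[
a=b=e/n,\qquad C_{ij}=L(1-\chi_i)+L(1+\chi_j)+Z_{ij}\ge0.
\]
It has the KKT point $X^*=\Diag(e/n)$, $y^*=L(e-\chi;\,e+\chi)$. Write $\xi=x-x^*$, $\upsilon=y-y^*$ and $\Gamma=\norm\xi+\norm\upsilon$.

Let $F$ be a set of arcs forming a spanning forest, such that $\chi$ sums to zero on each tree. Let $J$ consist of $F$ and the diagonal entries. We say that an iterate has \emph{pattern} $F$ if $v$ is the indicator vector of $J$. The column submatrix $A_J$ has full column rank, and $\ker A_J^T$ consists of the vectors $(p;-p)$ with $p$ constant on each tree. Let $P$ be the projector onto this kernel. Since $Py^*=0$, we have $y^*=-2LA\varphi$ for a unique $\varphi$ supported on $J$. On $F$, the vector $\varphi$ is the flow with net outflow $\chi_i$ at node $i$.

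\begin{lemma}\label{lem:one}
If $L$ is large and an iterate has pattern $F$, then
\[
\hat\xi=2\kappa_pL\eta\,\varphi+O(\eta+\epsilon\Gamma),\qquad
\hat\upsilon=P\hat\upsilon+O(\eta+\epsilon\Gamma),\qquad
P\hat\upsilon=(1-\theta)P\upsilon+O(\norm\xi).
\]
Moreover, $\ip{(e;-e)}{\hat\upsilon}=(1-\theta)\ip{(e;-e)}{\upsilon}$.
\end{lemma}
\begin{proof}
Outside $J$, \eqref{eq:newton} gives $\hat\xi_i=O(\epsilon|\xi_i|)$. Its first equation reads
\[
A(\hat\xi-2\kappa_pL\eta\varphi)=-\kappa_p\epsilon(\hat\upsilon-(1-\theta)\upsilon).
\]
Applying $P$ and $(e;-e)^T$ proves the last two assertions. The full column rank of $A_J$ gives $\hat\xi=2\kappa_pL\eta\varphi+O(\epsilon\Gamma+\epsilon\norm{\hat\upsilon})$. The third equation of \eqref{eq:newton}, restricted to $J$, gives $\hat\upsilon-P\hat\upsilon=O(\eta+\epsilon\Gamma+\epsilon\norm{\hat\xi})$. Hence $\norm{\hat\xi}+\norm{\hat\upsilon}=O(L\eta+\Gamma)$. Substitute this bound and use $\epsilon L\le1$.
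\end{proof}

\subsection{Superlinear convergence without strict complementarity}\label{sec:fast}
Take two nodes with $\chi=(1,-1)$, and let $F$ consist of the only arc $1\to2$, so that $\varphi_{12}=1$. Let $\tau\le1/3$; the experiments in \cite{HLT} use $\tau=1/4$. Start from $(X^*,y^*)$ with the entry $X_{12}$ raised to $2\epsilon_0$. Then $R_0\asymp L^{-1}$ and $\eta_0\asymp L^{-3-\tau}$.

We claim that, for large $L$, every iterate has pattern $F$ and satisfies $P\upsilon^k=0$ and $\epsilon_k\Gamma_k\le L^{9/10}\eta_k$. This holds for $k=0$. If it holds for $k$, Lemma \ref{lem:one} gives $P\hat\upsilon=0$, $\hat\xi=L\eta_k(2\kappa_p\varphi+o(1))$ and $\hat\upsilon=o(L\eta_k)$. The Newton point thus has pattern $F$ and residual $O(L\eta_k)=O(R_k/L)$, so it is accepted. Since $\eta_{k+1}\ge rL^{-2}\epsilon_{k+1}^{1+\tau}$,
\[
\epsilon_{k+1}\Gamma_{k+1}/\eta_{k+1}\lesssim L^3\eta_0^{1-\tau}\lesssim L^{3-(3+\tau)(1-\tau)}\le L^{7/9},
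\]
which proves the claim. Conditions (A) and (B) hold, and the iterates converge to $(X^*,y^*)$ with order $1+\tau$. Yet $X^*_{12}=Z_{12}=0$, and the dual solution is not unique even modulo $(e;-e)$.

\subsection{Linear convergence on an assignment problem}
We now arrange for the pattern to cycle through three forests. Take sixteen nodes $\beta^+$ and $\beta^-$ with labels $\beta\in\{0,1\}^3$, and two more nodes $*^+$ and $*^-$ with label $000$. The superscript is the sign $\chi$. The rotation $\beta_1\beta_2\beta_3\mapsto\beta_2\beta_3\beta_1$ acts on the nodes, preserving signs and fixing $*^\pm$. The graph has $26$ arcs: the eight in the left column of Table \ref{tab}, their images under one and two rotations, and the arcs $*^+\to000^+$ and $000^-\to*^-$.

\begin{table}[ht]
\centering
\begin{tabular}{cr@{\qquad\qquad}cr}
\toprule
Arc&$\varphi$&Arc&$\varphi$\\
\midrule
$100^+\to000^+$&$1$&$001^+\to000^+$&$-3$\\
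$101^+\to001^+$&$1$&$011^+\to010^+$&$-1$\\
$111^+\to011^+$&$2$&$111^+\to110^+$&$-1$\\
$100^-\to000^-$&$3$&$001^-\to000^-$&$-1$\\
$110^-\to010^-$&$1$&$101^-\to100^-$&$-1$\\
$111^-\to011^-$&$1$&$111^-\to110^-$&$-2$\\
\midrule
$100^-\to001^+$&$-5$&$*^+\to000^+$&$1$\\
$110^-\to011^+$&$-4$&$000^-\to*^-$&$1$\\
\bottomrule
\end{tabular}
\caption{The forest $F_2$ and its flow. In the first six rows, the right arc is the rotation of the left one.}\label{tab}
\end{table}

Let $\zeta^t_i$ be bit $t$ of the label of node $i$, with $t$ read modulo $3$. Let $F_t$ be the set of arcs $i\to j$ with $\zeta_i^t=\zeta_j^t$. The following properties can be read from the table for $t=2$, and hold for all $t$ by rotation.
\begin{enumerate}
\item[(P1)] $F_t$ is a spanning forest with two trees, on $\{\zeta^t=0\}$ and $\{\zeta^t=1\}$. The signs sum to zero on each, and the flow is nonzero on every arc of $F_t$.
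\item[(P2)] Exactly eight arcs $i\to j$ have $\zeta_i^t>\zeta_j^t$; for $t=2$ they are the twice rotated arcs. The forest $F_{t+1}$ consists of these and of the arcs of $F_t$ with positive flow.
\item[(P3)] Averaging $\zeta^{t-1}$ over each tree of $F_t$ gives $\frac25e+\frac1{10}\zeta^t$, because the two averages are $4/10$ and $4/8$.
\end{enumerate}

\begin{theorem}\label{thm:example}
Fix any admissible $r,\tau,\rho,\sigma,\kappa_p,\kappa_c$ and any $\mu\in(0,0.49]$. For all sufficiently small $\epsilon_0$, this $18\times18$ assignment problem has a nonempty open set of starting points from which
\[
\alpha_k=1\quad\text{and}\quad\tfrac1{12}R_k\le R_{k+1}\le\tfrac19R_k\qquad\text{for all }k\ge0.
\]
In particular, $(\epsilon_k,x^k,y^k)$ converges neither Q-superlinearly nor R-superlinearly.
\end{theorem}
\begin{proof}
Let $\gamma_0=\min\{1/2,1/(30\sigma)\}$ and $\underline\theta=\min\{1/144,\,r(\sigma\gamma_0)^2\}$. We show by induction that iterate $k$ has pattern $F_{k+2}$, that $\underline\theta\le\theta_k\le1/9$, and that
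\begin{equation}\label{eq:ind}
\upsilon^k=\gamma_k(\zeta^{k+1};-\zeta^{k+1})+\gamma_k'(e;-e)+p^k,\qquad
\norm{\xi^k}+\norm{p^k}+L\epsilon_k\le L^{-1/2}\gamma_k,
\end{equation}
for some $\gamma_k\in(0,\gamma_0]$, $\gamma_k'=O(1)$ and $p^k$.

Under \eqref{eq:ind}, the first two blocks of $\hE$ are $o(\gamma_k)$. The last block is $\min\{x,s\}+O(\epsilon_k)$. It equals $-\sigma\gamma_k+o(\gamma_k)$ on the eight arcs with $\zeta_i^{k+1}>\zeta_j^{k+1}$, and $o(\gamma_k)$ elsewhere. Thus
\begin{equation}\label{eq:Rgamma}
R_k=(\sqrt8\,\sigma+o(1))\gamma_k.
\end{equation}

Start with $\upsilon^0=\gamma_0(\zeta^1;-\zeta^1)$. Let $\xi^0$ be $2\epsilon_0$ on $F_2$, $-2\epsilon_0$ on the other arcs, and zero elsewhere. By (P2) the pattern is $F_2$. Also \eqref{eq:ind} holds, and $\theta_0=rR_0^{1+\tau}$ is in the required range by \eqref{eq:Rgamma}. No coordinate of $w^0$ is at a breakpoint, so these properties also hold at all nearby starting points.

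Assume the claim up to $k$. Then $\Gamma_k=O(1)$ and $\epsilon_k=O(\eta_k)$. Lemma \ref{lem:one} and (P3) give
\[
\hat\xi=2\kappa_pL\eta_k\varphi+O(\eta_k),\qquad
\hat\upsilon=\gamma_{k+1}(\zeta^{k+2};-\zeta^{k+2})+\gamma_{k+1}'(e;-e)+O(\eta_k),
\]
where $\gamma_{k+1}/\gamma_k=(1-\theta_k)/10+o(1)$. The component of $\upsilon$ along $(e;-e)$ never grows, so $\gamma'_{k+1}$ is bounded uniformly in $k$. Since $L\eta_k\le R_k/L=O(\gamma_{k+1}/L)$, the Newton point satisfies \eqref{eq:ind}. By \eqref{eq:Rgamma}, its residual norm lies between $R_k/12$ and $R_k/9$. It is accepted because $1/81<1-2\mu$. Then $\theta_{k+1}=(R_{k+1}/R_k)^{1+\tau}\in[1/144,1/9]$.

It remains to find the new pattern. On $F_{k+2}$ we have $\hat w_{ij}=\eta_k(2\kappa_pL\varphi_{ij}+O(1))$. On the other arcs, $\hat w_{ij}=\sigma\gamma_{k+1}(\zeta_i^{k+2}-\zeta_j^{k+2}+o(1))$. In both cases $|\hat w_{ij}|>\eta_k$, and the sign is that of the leading term. Diagonal entries of $\hat w$ are $1/18+o(1)$, and all remaining entries are negative. By (P2) the pattern is $F_{k+3}$, which completes the induction.

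Finally, $\hE$ is locally Lipschitz, so the distance from $(\epsilon_k,x^k,y^k)$ to its limit is at least a positive multiple of $12^{-k}$.
\end{proof}

\section{Conclusions}\label{sec:concl}
The SqSN method of \cite{HLT} needs no regularity to converge. On every solvable LP its iterates have finite length, and the number of iterations grows at most polylogarithmically in the inverse accuracy. The order $1+\tau$ holds under conditions weaker than nonsingularity and than strict complementarity, but it can fail on assignment problems.

Two questions remain. We do not know whether the exponent $q+1$ in Theorem \ref{thm:rate} is sharp; Theorem \ref{thm:example} shows only that it cannot be replaced by a number below one. Also, conditions (A) and (B) concern the generated sequence. It would be useful to know whether one of them holds for almost every starting point when the cost matrix is generic.

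\appendix
\section{Proofs}\label{app}

\begin{proof}[{\bf Proof of Theorem \ref{thm:rate}}]
Let $t\in(0,\rho/8]$ be a small constant, fixed in Steps 1 and 2; the implied constants in those steps do not depend on it. A \emph{window} is a set of consecutive iterations $k_0\le k<k_1$ on which $\sum\alpha_k\le t$ and $R_k\ge R_{k_0}/2$. Put $\Lambda=\log(1/R_{k_0})$. We prove that
\begin{equation}\label{eq:window}
\text{for large $k_0$, every window has $O(\Lambda^q)$ iterations.}
\end{equation}
This suffices. By \eqref{eq:armijo}, a maximal (possibly empty) window and the iteration after it multiply $R$ by at most $\max\{1/2,\exp(-\mu't)\}$. So $O(\log(1/\varepsilon))$ such groups reach accuracy $\varepsilon$. The distance bound then follows from Lemma \ref{lem:face}.

In a window, $\pi_k=\prod_{k_0\le j<k}(1-\alpha_j)$ lies in $[1/2,1]$, and each of $R,\epsilon,\eta,\theta$ varies by a bounded factor. At each iteration, the step $\alpha'=\alpha_k/\rho\le1/8$ was rejected. For $\varsigma\in\{0,1\}$ we have
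\begin{equation}\label{eq:rescale}
\frac{w_i^{k+1}-\varsigma\epsilon_{k+1}}{\pi_{k+1}}-\frac{w_i^k-\varsigma\epsilon_k}{\pi_k}
=\frac{\alpha_k}{\pi_{k+1}}(\hat w_i^k-\varsigma\eta_k).
\end{equation}

\medskip\noindent\emph{Step 1: calm coordinates.}
Let $\beta_i=\min\{|w_i|,|w_i-\epsilon|\}$ be the distance to the nearest breakpoint. Call $i$ \emph{calm} at iteration $k$ if $\alpha'\nu_i\le\beta_i/4$. A calm coordinate stays in its piece of $h$ for all steps up to $\alpha'$. If $v_i\in\{0,1\}$, this gives $\psi_i(\alpha')=0$. If $0<v_i<1$, then $\beta_i=\epsilon\min\{v_i,1-v_i\}$. So Lemmas \ref{lem:block} and \ref{lem:huber} give
\begin{equation}\label{eq:calm}
\alpha_k\nu_i^2\lesssim\epsilon\eta\quad(i\text{ calm},\ 0<v_i<1),\qquad\quad
\alpha_k\nu_j^2\gtrsim\epsilon R\quad(j\text{ blocking}).
\end{equation}
As $\eta/R\to0$, a blocking coordinate is not calm.

If $i$ is not calm, then $\nu_i\le\beta_i+O(\theta)\le\nu_i/2+O(\theta)$ by \eqref{eq:local}. Hence $\nu_i\lesssim\theta$ and $|w_i|\le\epsilon+O(t\theta)$. For a blocking coordinate this yields $\delta R^3/\theta\le\epsilon R\lesssim t\theta^2$, so $R\lesssim t^{1/3}\theta$.

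Let $K_0$ be the set of coordinates that fail to be calm at some iteration of the window. Since $w$ moves by $O(t\theta)$ in the window, throughout it we have
\begin{equation}\label{eq:small}
R+\norm{w_{K_0}}\lesssim t^{1/3}\theta.
\end{equation}
In particular, $K_0\subseteq D$ if $t$ is small and $k_0$ is large.

For $K\subseteq K_0$, a \emph{$K$-run} is a set of consecutive iterations of the window at which all coordinates outside $K$ are calm. The window is a $K_0$-run, and an $\emptyset$-run is empty. In a $K$-run put $\nu=\max_{i\in K}\nu_i$. Since $K$ contains a blocking coordinate, $R\lesssim\nu\lesssim1$ and
\begin{equation}\label{eq:minstep}
\alpha_k\nu^k\gtrsim\epsilon_kR_k\gtrsim R_{k_0}^3.
\end{equation}
By \eqref{eq:calm}, both $\eta$ and the $\nu_i$ with $i\notin K$ and $0<v_i<1$ are $O(R^{\tau/2}\nu)$. We write $o(\nu)$ for quantities of this size.

\medskip\noindent\emph{Step 2: the length of a run is controlled by its endpoints.}
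We show that, for $j\le l$ in a $K$-run and any $\varsigma\in\{0,1\}^K$,
\begin{equation}\label{eq:chord}
\sum_{k=j}^{l-1}\alpha_k\nu^k\lesssim\norm{w_K^j-\epsilon_j\varsigma}+\norm{w_K^l-\epsilon_l\varsigma}.
\end{equation}
Let $I_K=\{\ell_i^x,\ell_i^s:i\in K\}$, $I_0=T(v)\setminus I_K$ and $I_1=I_0\cup I_K$. These sets are constant on the run. By \eqref{eq:newton}, \eqref{eq:func} and Step 1, $\ip{\ell}{\hat z}=o(\nu)$ for $\ell\in I_0$. Apply Lemma \ref{lem:step} with $u^*=\bar u$, replace $t_\ell$ by $\ip{\ell}{\hat z}$ for $\ell\in I_0$, and use Lemma \ref{lem:ls}. With $\Pi=P_{I_0}-P_{I_1}$ and $P_I'=P_I-P_{I_1}$, we obtain
\begin{equation}\label{eq:reduced}
\Pi\hat z=\sum_{I_0\subseteq I\subseteq I_1}\omega_IP_I'g+o(\nu),\qquad g=(1-\theta)\Pi z-\theta\bar u,
\end{equation}
where $\omega_I\ge0$ and $\sum_I\omega_I=1$.

Let $W$ be the linear map with $w_K=Wz$. On the range of $P_{I_0}$ it is $W(\xi;\upsilon)=(\xi+\sigma A^T\upsilon)_K$. On that range, $A\xi=0$ and $\xi_i(A^T\upsilon)_i=0$ for $i\notin K$, so $\xi_K\perp(A^T\upsilon)_K$. The kernel of $W$ in this range is therefore exactly the range of $P_{I_1}$. Thus $W$ is injective on the range of $\Pi$, and
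\begin{equation}\label{eq:W}
\hat w_K=W\Pi\hat z+o(\nu),\qquad\norm{\Pi\hat z}\asymp\nu.
\end{equation}
By \eqref{eq:near}, \eqref{eq:func} and \eqref{eq:small}, we also have $\norm{\Pi z}\lesssim\max_{\ell\in I_1}|\ip{\ell}{z}|\lesssim t^{1/3}\theta$. Let $b_0>0$ be a lower bound for the finitely many nonzero values of $\norm{(P_I-P_{I'})\bar u}$, $I\subseteq I'\subseteq\mathcal L$. Fix $t$ so small that $\norm{\Pi z}\le b_0\theta/2$.

Let $B$ be a Lipschitz constant of $\cN$, and define
\[
\tilde z^k=\Pi z^k/\pi_k,\qquad\Psi(\cdot)=\cN(\cdot)-B'\ip{\bar u}{\cdot},\qquad B'=3(1+B)/b_0.
\]
Then $\tilde z^{k+1}-\tilde z^k=(\alpha_k/\pi_{k+1})\Pi\hat z^k$. Let $p$ be a subgradient of $\cN$ at $\tilde z^k$, so $\norm p\le B$. We claim that each $P=P_I'$ in \eqref{eq:reduced} satisfies
\begin{equation}\label{eq:acute}
\ip{p-B'\bar u}{Pg}\ge\norm{Pg}.
\end{equation}
If $P\bar u=0$, then $Pg$ is a nonnegative multiple of $P\tilde z^k$ and is orthogonal to $\bar u$. In this case \eqref{eq:acute} follows from
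\[
\ip{p}{P\tilde z^k}\ge\cN(\tilde z^k)-\cN(\tilde z^k-P\tilde z^k)\ge\norm{P\tilde z^k}.
\]
If $P\bar u\ne0$, then $\norm{Pg}\le\frac32\theta\norm{P\bar u}$ and $-\ip{\bar u}{Pg}\ge\frac12\theta\norm{P\bar u}^2\ge\frac13b_0\norm{Pg}$. This again gives \eqref{eq:acute}.

Convexity of $\Psi$ and \eqref{eq:reduced}--\eqref{eq:acute} now yield
\[
\Psi(\tilde z^{k+1})-\Psi(\tilde z^k)\ge\frac{\alpha_k}{\pi_{k+1}}\big(\norm{\Pi\hat z^k}-o(\nu^k)\big)\gtrsim\alpha_k\nu^k.
\]
Let $\Sigma$ be the left side of \eqref{eq:chord}. As $\Psi$ is Lipschitz, $\Sigma\lesssim\norm{\tilde z^l-\tilde z^j}\lesssim\norm{W(\tilde z^l-\tilde z^j)}$. By \eqref{eq:W} and \eqref{eq:rescale},
\[
W(\tilde z^l-\tilde z^j)=\frac{w_K^l-\epsilon_l\varsigma}{\pi_l}-\frac{w_K^j-\epsilon_j\varsigma}{\pi_j}+O(R_{k_0}^{\tau/2}\Sigma).
\]
Absorbing the last term proves \eqref{eq:chord}. The constants are uniform, since there are finitely many choices of $K$ and $I_0$.

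\medskip\noindent\emph{Step 3: counting.}
We show by induction on $|K|$ that a $K$-run has $O(\Lambda^{|K|})$ iterations. This proves \eqref{eq:window}. The case $K=\emptyset$ was settled in Step 1.

For an iteration $k$ of the run, choose $\varsigma^k\in\{0,1\}^K$ so that $\epsilon_k\varsigma^k_i$ is a breakpoint nearest to $w_i^k$. Put $\beta^k=\max_{i\in K}\beta_i^k=\norm{w_K^k-\epsilon_k\varsigma^k}_\infty$. Sort the iterations into classes according to $\varsigma^k$ and to the interval containing $\beta^k$, among $[0,R_{k_0}^3]$ and $(\lambda/2,\lambda]$ with $\lambda=2R_{k_0}^3,4R_{k_0}^3,\dots$. Since $\beta^k=O(1)$, there are $O(\Lambda)$ nonempty classes. By \eqref{eq:chord} and \eqref{eq:minstep}, a class with $\beta^k\le R_{k_0}^3$ has $O(1)$ members.

Consider a class with $\beta^k\in(\lambda/2,\lambda]$. By \eqref{eq:chord}, the sum of $\alpha_k\nu^k$ from its first member up to, but excluding, its last is $O(\lambda)$. Start at its first member $j$, and choose $i\in K$ with $\beta_i^j>\lambda/2$. Let $l\ge j$ be the last iteration of the run with $\sum_{k=j}^{l-1}\alpha_k\nu^k\le\rho\lambda/64$. For $j\le k<l$, \eqref{eq:rescale} gives $\beta_i^k\ge\lambda/8$, while $\alpha_k\nu_i^k/\rho\le\lambda/64$. So $i$ is calm at these iterations, and they form a $(K\setminus\{i\})$-run. By induction, $l-j+1=O(\Lambda^{|K|-1})$.

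Repeat from the first member of the class after $l$, if there is one. Every round but the last uses more than $\rho\lambda/64$ of the $O(\lambda)$ total, so there are $O(1)$ rounds. Each class thus has $O(\Lambda^{|K|-1})$ members, which completes the induction.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:super}}]
All iteration indices below are large.

\medskip\noindent\emph{Step 1: reduction to unit steps.}
Under (A), let $P=P_{T(v^k)}$, which is independent of $k$. Under (B), let $P$ be the projector onto $\mathcal Z$. In both cases $P\ell=0$ for $\ell\in T(v^k)$, so Lemma \ref{lem:step} gives $P\hat u=(1-\theta)Pu$. We claim that
\begin{equation}\label{eq:normal}
\hat z-P\hat z=O(\eta).
\end{equation}
Under (A), Lemma \ref{lem:block}(a) gives $\nu_i=O(\eta)$ whenever $0<v_i<1$. Then $\ip{\ell}{\hat z}=O(\eta)$ for all $\ell\in T(v)$, by \eqref{eq:newton} and \eqref{eq:func}. Under (B), the matrices $H(v^k)$ vanish on $\mathcal Z$, and by compactness they are uniformly injective on $\mathcal Z^\perp$. Moreover,
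\[
H(v)(\hat x-\bar x;\hat y-\bar y)=(A\hat x-d;\ (e-v)\circ\hat x+v\circ\hat s)=O(\eta).
\]
The linear part of the map $(x,y)\mapsto u$ fixes $\mathcal Z$ pointwise, so \eqref{eq:normal} follows in this case too.

Since $(\epsilon_{k+1},z^{k+1})=(1-\alpha_k)(\epsilon_k,z^k)+\alpha_k(\eta_k,\hat z^k)$, induction and \eqref{eq:normal} give $z^k-Pz^k=O(\epsilon_k)$. Hence $\ip{\ell}{z}=O(\epsilon)$ for $\ell\in T(v)$. Now
\[
\hE=(0;\ Ax-d;\ (e-v)\circ x+v\circ s)+O(\epsilon),
\]
so $R_k\asymp\epsilon_k$ and $\theta_k\asymp\epsilon_k^\tau$. From $\epsilon_j-\epsilon_{j+1}=\alpha_j(1-\theta_j)\epsilon_j$ we obtain
\[
\sum_{j\ge k}\alpha_j\theta_j\asymp\sum_{j\ge k}(\epsilon_j-\epsilon_{j+1})\epsilon_j^{\tau-1}\in[\epsilon_k^\tau,\ \epsilon_k^\tau/\tau].
\]
The recursion $Pu^{k+1}=(1-\alpha_k\theta_k)Pu^k$ then gives
\[
Pz^k=\Theta_kP\bar u,\qquad\Theta_k=\prod_{j\ge k}(1-\alpha_j\theta_j)^{-1}-1\asymp\epsilon_k^\tau.
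\]
Thus $\epsilon_k+\norm{z^k}$ is of exact order $\epsilon_k$ if $P\bar u=0$, and of exact order $\epsilon_k^\tau$ otherwise. A unit step gives $\epsilon_{k+1}=\eta_k\asymp\epsilon_k^{1+\tau}$. So all assertions follow once $\alpha_k=1$ for large $k$.

Under (B), \eqref{eq:normal} gives $\nu_i=O(\eta)$ for all $i\in D$. No coordinate can be blocking, so $\alpha_k=1$ by Lemma \ref{lem:block}(b).

\medskip\noindent\emph{Step 2: unit steps under (A).}
Suppose that $\alpha_k<1$, and let $i\in D$ be blocking. By Lemma \ref{lem:block}(a), either $v_i^j=0$ for all large $j$, or $v_i^j=1$ for all large $j$. Put $\varsigma=1$ in the first case and $\varsigma=-1$ in the second. Then $\varsigma w_i^j\le0$ for all $j\ge k$, while Lemma \ref{lem:huber} gives $\varsigma\hat w_i^k\gtrsim R_k$.

Let $\vartheta_j=\theta_j/(1-\theta_j)$ and $G_j=\Theta_j-\vartheta_j$, so that $P\hat z^j=(1-\theta_j)G_jP\bar u$. By Step 1, there is a constant $\varkappa$, determined by $i$ and $P\bar u$, with
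\begin{equation}\label{eq:kappa}
\varsigma w_i^j=\varkappa\Theta_j+O(\epsilon_j),\qquad
\varsigma\hat w_i^j=(1-\theta_j)\varkappa G_j+O(\eta_j).
\end{equation}
In particular $\varkappa G_k\gtrsim R_k$. The definition of $\Theta_j$ gives
\[
G_{j+1}=(1-\alpha_j\theta_j)G_j+g_j,\qquad g_j=(1-\alpha_j)\vartheta_j-\vartheta_{j+1}.
\]

Consider an iteration $j$ with $\alpha_j<1$, so that $\alpha_j\le\rho$. By (A), the error $\psi(\alpha_j)$ vanishes on the linear pieces and is $O(\alpha_j\eta_j)$ on the quadratic piece. By \eqref{eq:expand}, both $R_{j+1}/R_j$ and $\epsilon_{j+1}/\epsilon_j$ equal $(1-\alpha_j)(1+O(\alpha_j\theta_j))$. Therefore
\[
\vartheta_{j+1}=(1-\alpha_j)^\tau\,\vartheta_j\,(1+O(\alpha_j\theta_j)).
\]
If $\tau<1$, then $g_j\le0$, because $(1-\alpha_j)^{\tau-1}\ge1+(1-\tau)\alpha_j$. Also $\varkappa\le0$ by \eqref{eq:kappa}, because $\Theta_j/\epsilon_j\to\infty$. So $\varkappa g_j\ge0$. If $\tau=1$, then $g_j=O(\alpha_jR_j^2)$, and by \eqref{eq:armijo} these terms sum to $O(R_k^2)$.

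In both cases, as long as $\alpha_k,\dots,\alpha_{j-1}<1$, we have $\varkappa G_j\ge\frac12\varkappa G_k-O(R_k^2)$, and hence $\varsigma\hat w_i^j\gtrsim R_k$. A unit step at such a $j$ would give $\varsigma w_i^{j+1}>0$, which is impossible. So $\alpha_j<1$ and $\varsigma\hat w_i^j\gtrsim R_k$ for every $j\ge k$. This contradicts $\hat w_i^j=w_i^j+O(\theta_j)\to0$. Hence $\alpha_k=1$ for all large $k$.
\end{proof}

\end{document}
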